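# ARE BAYES RULES MONOTONE IN INFORMATION?

Claude

*Autonomous unpublished manuscript*

Let $X_1,X_2,\ldots$ be drawn independently from an unknown distribution $P$ with density $p$ relative to a measure $\lambda$. Given a prior $\mu$ on densities, write $\hat p_n$ for the posterior mean after $n$ observations. Its risk in information is

$$r_n(P)=E\,D(P\|\hat P_n),\qquad D(P\|Q)=\int p\log(p/q)\,d\lambda ,$$

where the expectation is under $P$ and logarithms are natural. Barron [1, Lemma 1] proved that $\liminf r_n(P)=0$ whenever

$$\mu\{Q: D(P\|Q)<\varepsilon\}>0\quad\text{for every }\varepsilon>0. \tag{1}$$

He observed that the prior average of $r_n$ decreases, and that consistency would follow if the individual risk $r_n(P)$ could be made to decrease as well.

This note shows that it can. We give Pólya tree priors on $[0,1)$ whose risk falls strictly with every observation after the first, and tends to zero, at every $P$ with $D(P\|\lambda)<\infty$. For Pólya trees whose parameters grow with limiting ratio $b$, the risk decreases from some sample size on, the same for all such $P$, if $b\ge1+10^{-9}$. This fails if $b\le1+10^{-10}$. Finally, among $\varphi$-divergences satisfying a doubling condition, information is the only one in which a consistent density estimator, Bayes or not, can be monotone.

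## 1. The Problem.

Find a prior which satisfies (1) at every $P$ with $D(P\|\lambda)<\infty$, and for which

$$r_{n+1}(P)\le r_n(P)\quad\text{for all such }P\text{ and all }n\ge1 .$$

**Remark:** The case $n=0$ has to be left out. If $P$ is the prior mean then $r_0(P)=0$, while $r_1(P)>0$ unless the prior is degenerate. The same effect is the obstacle at larger $n$. When the prior guess for a parameter is right, the first data bearing on it do harm, and a nonparametric prior is always starting to learn new parameters.

The corresponding question for classifiers was raised by Devroye, Györfi and Lugosi [2, Section 6.8]. Pestov [3] and Bousquet et al. [4] answered it with specially built rules, which split the sample and hold the answer fixed over long stretches of $n$. Viering, Mey and Loog [5] asked whether ordinary estimators can be proved monotone in well-specified models. Sellke and Yin [6] did so for maximum likelihood in Gaussian and gamma scale families, where the risk is an explicit function of $n$ that does not depend on $P$. We know of no earlier proof for a consistent nonparametric Bayes rule.

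## 2. Results for Monotonicity.

Let $\lambda$ be Lebesgue measure on $[0,1)$. A *node* $v$ of level $\ell\ge1$ is a dyadic interval of length $2^{1-\ell}$, with halves $v0$ and $v1$. Under the Pólya tree prior with positive parameters $(a_\ell)$, the conditional probabilities of $v0$ given $v$ are independent $\mathrm{Beta}(a_\ell,a_\ell)$ variables. We always assume $\sum1/a_\ell<\infty$. The prior is then carried by densities [7], and the posterior mean is [8]

$$\hat p_n(x)=\prod_{\ell\ge1}\frac{2\,(n_{v_{\ell+1}(x)}+a_\ell)}{n_{v_\ell(x)}+2a_\ell}. \tag{2}$$

Here $v_\ell(x)$ is the node of level $\ell$ containing $x$, and $n_v$ counts the observations in $v$. If $\sum a_\ell^{-1/2}<\infty$, then (1) holds at every $P$ with $D(P\|\lambda)<\infty$ [9, 10].

**Theorem 1:** *Let $a_1=1/3$, $a_2\ge250$, and $a_{\ell+1}\ge4a_\ell$ for $\ell\ge2$. Then for every $P$ with $D(P\|\lambda)<\infty$ and every $n\ge1$,*

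$$r_n(P)-r_{n+1}(P)\ \ge\ \frac1{400\,(n+1)(n+2)} .$$

The estimator is the ordinary posterior mean. It is deterministic, symmetric in the data, and uses all of them. If $D(P\|\lambda)=\infty$ its risk is always infinite, but the proof shows that the expected score $E\log\hat p_n(X_{n+1})$ still increases.

Monotonicity transfers Barron's bound for the Cesàro average to the Bayes rule itself. It also provides a monotone substitute for any prior on a nonatomic space.

**Corollary 1:** *For the priors of Theorem 1 and every $P$ with $D(P\|\lambda)<\infty$, the risk decreases to zero, and for all $\varepsilon>0$ and $n\ge1$,*

$$r_n(P)\le\Big(1+\frac1n\Big)\varepsilon+\frac1n\log\frac1{\mu\{Q:D(P\|Q)<\varepsilon\}} .$$

*Moreover, let $\nu$ be any prior on densities relative to a nonatomic $\sigma$-finite measure on a standard Borel space. There is a prior with the same mean whose risk decreases to zero, from $n=1$ on, at every $P$ where $\nu$ satisfies (1).*

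The special values of $a_1$ and $a_2$ matter only for small samples.

**Theorem 2:** *Suppose $a_{\ell+1}/a_\ell\to b$, where $1+10^{-9}\le b\le\infty$. Then*

$$\inf_P\ n^2\,\big(r_n(P)-r_{n+1}(P)\big)\to\infty ,$$

*the infimum being over all $P$ with $D(P\|\lambda)<\infty$. In particular, the risk is strictly decreasing from some $n_0$ on, and $n_0$ depends only on the prior.*

This covers the choice $a_\ell=8^\ell$ of Barron, Schervish and Wasserman [11]. It also covers the choice $a_\ell=\ell\,4^{\alpha\ell}$ of Castillo [12] for $\alpha\ge10^{-9}$.

Monotonicity is compatible with the best rate of convergence. The next bound is of a familiar kind (compare [12]) and has the minimax order [13].

**Proposition 1:** *Let $0<\alpha\le1$ and $a_\ell\asymp4^{\alpha\ell}$. If $p$ is Hölder of order $\alpha$ and bounded away from zero, then $r_n(P)=O(n^{-2\alpha/(2\alpha+1)})$.*

Thus $a_1=1/3$ and $a_\ell=4^{\ell+2}$ for $\ell\ge2$ give a Bayes rule which is monotone from $n=1$ and has the optimal rate at Lipschitz densities bounded away from zero.

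## 3. Results Against Monotonicity.

The strange constant in Theorem 2 cannot be replaced by 1.

**Theorem 3:** *Suppose $\sum1/a_\ell<\infty$ and $a_{\ell+1}/a_\ell\to b$, where $1\le b\le1+10^{-10}$. Then $r_{n+1}(\lambda)>r_n(\lambda)$ for infinitely many $n$.*

This includes the common default $a_\ell=\ell^2$. It also includes $a_\ell=\ell^3$, so condition (1) does not imply even eventual monotonicity. The cause is a minute oscillation, periodic in $\log n$, of the type known from the analysis of digital trees [14].

Barron also considered $L^1$ loss. There the obstacle is not confined to particular priors. Let $\varphi\ge0$ be convex on $(0,\infty)$ and vanish only at 1. Put $D_\varphi(P\|Q)=\int q\,\varphi(p/q)\,d\lambda$, with the usual limiting convention where $q=0$. Assume the doubling condition: for each $c>0$ there is a $C$ such that

$$\varphi(ct)\le C\,(1+t+\varphi(t))\quad\text{for all }t>0. \tag{3}$$

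This holds for the $L^1$ distance, squared Hellinger distance, chi-square, and both directions of the informational divergence.

**Theorem 4:** *Suppose (3) holds and $\varphi$ is not a multiple of $t\log t-t+1$. There is a $\delta>0$ with the following property. Let $\hat q_n$ be any density estimators on $[0,1)$, possibly randomized, whose risks $R_n(p)=E\,D_\varphi(P\|\hat Q_n)$ tend to zero at every positive step density. Then for every $n_0$ there are a positive step density $p$ and integers $n'>n\ge n_0$ with $R_{n'}(p)>R_n(p)+\delta$.*

By Theorems 1 and 4, a divergence of this class admits a consistent monotone estimator on positive step densities if and only if it is a multiple of $D(P\|\hat P_n)$. The algebraic step in the proof is akin to known characterizations. Conditional means are optimal only for Bregman losses [15], and on alphabets of three or more letters information is the only $\varphi$-divergence which is a Bregman loss [16].

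---

**Proof of Theorem 1.** We write the change in risk as a sum over nodes. A node with little data may lose about $1/54$, and a node with plenty gains about $1/2$. The gains will pay for the losses because a finite binary tree has only one more leaf than it has internal nodes.

Put $N=n+2$, and let $K_v$ be the number of $X_1,\ldots,X_N$ in $v$. Let $\theta_v=P(v0)/P(v)$, with $\theta_v=1/2$ if $P(v)=0$. Define $w_a(0)=w_a(1)=0$ and

$$w_a(k)=k(k-1)\log\frac{k+a-1}{k+a-2},\qquad k\ge2 .$$

For a node $v$ of level $\ell$, with $a=a_\ell$, put

$$s_v=E\,[\,w_a(K_{v0})+w_a(K_{v1})-w_{2a}(K_v)\,],\qquad S_v=\sum_{u\subseteq v}s_u .$$

Write $S$ for the sum over all nodes.

**Lemma 1:** *The series converge absolutely, and $(n+1)(n+2)(r_n-r_{n+1})=S$.*

The logarithm of the $\ell$th factor in (2) is at most $n/(2a_\ell)$ in absolute value. So $\log\hat p_n$ is bounded, and

$$r_n-r_{n+1}=E\,[\,\log\hat p_{n+1}(X_N)-\log\hat p_n(X_N)\,].$$

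Adding $X_{n+1}$ changes a count in (2), evaluated at $X_N$, only if both points lie in the node counted. For such a node $u$ we have $n_u=K_u-2$. Given $K_u$, both points lie in $u$ with probability $K_u(K_u-1)/(N(N-1))$. Summing over numerators and denominators gives the identity. The terms of level $\ell$ total at most $2N^2/a_\ell$ in absolute value, which proves the lemma.

When $a_\ell\ge3$, put $A_\ell=2a_\ell-3$ and $Z_v=K_v/A_\ell$. Define

$$\sigma(x)=\frac{x^2(x-1)}{2(1+x)^3}=y^2\Big(y-\frac12\Big),\qquad y=\frac x{1+x}.$$

Then $-1/54\le\sigma<1/2$ and $|\sigma(x)|\le x^2/2$. On $[1,\infty)$ the function increases from 0 to $1/2$, and $\sigma(2)=2/27$. Also $\sigma(x)\ge-x/20$, since $(1+x)^3-10x(1-x)\ge1-7x+13x^2>0$.

**Lemma 2:** *If $v$ has level $\ell$ and $a_\ell\ge3$, then*

$$s_v\ge E\left[\sigma(Z_v)-\frac5{A_\ell}\,\frac{Z_v}{(1+Z_v)^2}+(2\theta_v-1)^2\,\frac{(K_v-1)Z_v}{(1+Z_v)^3}\right].$$

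*The last term is nonnegative.*

Condition on $K_v=K$, so that $J=K_{v0}$ is binomial $(K,\theta)$. Put $\beta=a-3/2$, $T=K+2\beta$ and $y=K/T$. Since $\log(1+1/u)\ge1/(u+1/2)$, every integer $k\ge0$ satisfies

$$w_a(k)\ge\frac{k(k-1)}{k+\beta}=k-\beta-1+\frac{\beta(\beta+1)}{k+\beta}.$$

Let $V=E(2J-K)^2=K+K(K-1)(2\theta-1)^2$. By Jensen's inequality,

$$E\Big[\frac1{J+\beta}+\frac1{K-J+\beta}\Big]=E\,\frac{4T}{T^2-(2J-K)^2}\ge\frac{4T}{T^2-V}\ge\frac{4T}{T^2-K}+\frac{4(V-K)}{T^3}.$$

Substituting $2\beta=T-K$ gives the identity

$$K-2(\beta+1)+\frac{4\beta(\beta+1)T}{T^2-K}=\frac{K(K-1)(T-2)}{T^2-K}.$$

The conditional expectation in $s_v$ is therefore at least

$$K(K-1)\Big[\frac{T-2}{T^2-K}-\log\frac{T+2}{T+1}\Big]+\frac{4\beta^2(V-K)}{T^3}. \tag{4}$$

The second summand is the last term of the lemma. For the first, use

$$\frac{T-2}{T^2-K}\ge(T-2)\Big(\frac1{T^2}+\frac K{T^4}\Big)\ge\frac1T+\frac{y-2}{T^2}-\frac2{T^3},$$

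$$\log\frac{T+2}{T+1}\le\frac12\Big(\frac1{T+1}+\frac1{T+2}\Big)\le\frac1T-\frac3{2T^2}+\frac5{2T^3}.$$

Since $K(K-1)=T^2(y^2-y/T)\ge0$, the first summand of (4) is at least

$$\Big(y^2-\frac yT\Big)\Big(y-\frac12-\frac9{2T}\Big)\ge y^2\Big(y-\frac12\Big)-\frac{5y}T .$$

Finally $y/T=Z_v/(A_\ell(1+Z_v)^2)$, which proves the lemma.

**Lemma 3:** *If $v$ has level $\ell$, $a_\ell\ge3$, and $a_{j+1}\ge4a_j$ for $j\ge\ell$, then*

$$S_v\ge-E\min\Big(\frac1{27},\frac{Z_v}{15}\Big)-\frac5{2A_\ell}.$$

We have $A_{j+1}\ge4A_j$, so $Z_{u0}+Z_{u1}\le Z_u/4$ for every $u\subseteq v$. We claim that, for every sample, the sum of $\sigma(Z_u)$ over any finite number of generations starting at $v$ is at least $-\min(1/27,Z_v/15)$.

Use induction on the number of generations, and write $x=Z_v$. The two subtrees below $v$ contribute at least $-\min(2/27,x/60)$. The total is thus at least $-x/20-x/60=-x/15$. It is also at least

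- $-1/54-1/60$ if $x\le1$,
- $-1/30$ if $1\le x\le2$,
- $2/27-2/27$ if $x\ge2$.

Each of these exceeds $-1/27$, and the claim follows.

The middle term in Lemma 2 costs at most $5/(4A_j)$ at each node of level $j$. These costs sum to at most $\sum_{i\ge0}2^i\cdot5/(4^{i+1}A_\ell)=5/(2A_\ell)$, which proves the lemma.

It remains to treat the root, where $a=1/3$ and $N\ge3$. Put $e(0)=-1/6$, $e(1)=-7/6$, $e(2)=3/5$, and $e(k)=0$ for $k\ge3$. Then

$$w_{1/3}(k)\ge k+\tfrac16+e(k),\qquad w_{2/3}(N)\le N-\tfrac16 . \tag{5}$$

The first inequality is an equality for $k=0,1$, and for $k=2$ it says $2\log4\ge83/30$. For $k\ge3$ it follows from $w_{1/3}(k)\ge k(k-1)/(k-7/6)$.

For the second, use the standard bound $(u+\frac12)\log(1+1/u)\le1+1/(12u(u+1))$ with $u=N-4/3$. It gives

$$w_{2/3}(N)\le N-\frac16+\frac1{N-5/6}\Big[\frac{N(N-1)}{12(N-4/3)(N-1/3)}-\frac5{36}\Big],$$

and the bracket is negative for $N\ge3$.

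Let $\theta$ be the probability of the left half, taking $\theta\le1/2$ by symmetry. Let $\pi_k(\theta)$ be the binomial $(N,\theta)$ probabilities, and put $F=\frac16\pi_0+\frac76\pi_1-\frac35\pi_2$. By (5),

$$s_{\rm root}\ge\tfrac12-F(\theta)-F(1-\theta).$$

With $u=\theta(1-\theta)\le1/4$, the sum $F(\theta)+F(1-\theta)$ equals $\frac16+\frac65u$ for $N=3$ and $\frac16+4u-\frac{81}5u^2$ for $N=4$. Both are less than $0.47$.

Now let $N\ge5$. At $1-\theta$ we have $\pi_0\le\pi_1/5$ and $\pi_2\ge2\pi_1$, so $F(1-\theta)\le0$. At $\theta$ we have $\pi_1=z\pi_0$ and $\pi_2=\rho z^2\pi_0$, where $z=N\theta/(1-\theta)$ and $\rho=(N-1)/(2N)$. For $t>0$, the inequality

$$F(\theta)\le t\,(\pi_0+\pi_1+\pi_2) \tag{6}$$

is therefore a quadratic inequality in $z$. It holds whenever $4\rho(t+\frac35)(t-\frac16)\ge(\frac76-t)^2$. This is true for $t=0.47$ when $N\ge5$, and for $t=0.45$ when $N\ge10$.

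Let $g(k)=\min(1/27,\,k/(15A_2))$, where $A_2\ge497$, and let $J$ be the count in the left half. By Lemma 3,

$$S\ge s_{\rm root}-Eg(J)-Eg(N-J)-5/497 .$$

For $3\le N\le9$ this is at least $0.03-9/(15\cdot497)-5/497>0.018$.

For $N\ge10$, put $\pi=\Pr(J\le2)$. By (6),

$$F(\theta)+Eg(J)\le0.45\,\pi+g(2)+(1-\pi)/27\le0.45+g(2).$$

Hence

$$S\ge0.05-\frac2{15\cdot497}-\frac1{27}-\frac5{497}>\frac1{400}.$$

Lemma 1 now gives the theorem. ∎

**Proof of Corollary 1.** Condition (1) holds, so $\liminf r_n=0$ by [1], and Theorem 1 gives $r_n\downarrow0$. Let $M^{n+1}$ be the prior mixture of the laws of $n+1$ observations. By monotonicity and the chain rule,

$$n\,r_n\le\sum_{k=0}^nr_k=D(P^{n+1}\|M^{n+1}).$$

As in [1], restricting the mixture to $B=\{Q:D(P\|Q)<\varepsilon\}$ and using convexity bounds the right side by $(n+1)\varepsilon-\log\mu(B)$.

The same argument with one observation shows that $D(P\|\bar P)<\infty$ whenever $\nu$ satisfies (1) at $P$, where $\bar P$ is the mean of $\nu$. Since $\bar P$ is nonatomic, the sample space with $\bar P$ is isomorphic, up to null sets, to $[0,1)$ with $\lambda$. Transport a prior of Theorem 1 by this isomorphism. ∎

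**Proof of Theorem 2.** For finite $b\ge1$ and $x>0$ define

$$\Psi_b(x)=\sum_{j=-\infty}^{\infty}2^j\,\sigma\big(x(2b)^{-j}\big).$$

This function is continuous, and $\Psi_b(2bx)=2\Psi_b(x)$.

**Lemma 4:** *If $1+10^{-9}\le b\le4$, then $\Psi_b>0$ everywhere. If $1\le b\le1+10^{-10}$, then $\Psi_b$ takes a negative value.*

Put $\tau=\log2b$, $\gamma=(\log2)/\tau$ and $\omega=2\pi/\tau$. The function $\tau e^{-\gamma t}\Psi_b(e^t)$ has period $\tau$. Unfolding the sum shows that its Fourier coefficients are $c_k=\tilde\sigma(\gamma+ik\omega)$, where, for $0<\operatorname{Re}z<2$,

$$\tilde\sigma(z)=\int_0^\infty\sigma(x)x^{-z-1}dx=\frac{B(3-z,z)-B(2-z,1+z)}2=\frac{\pi(1-z)^2}{2\sin\pi z}.$$

Here $B$ is the beta function. Thus $c_0\ge(1-\gamma)/2$, a bound which increases with $b$. Since $|\sin\pi z|\ge\sinh(\pi|\operatorname{Im}z|)$, for $\omega\ge3$ we have

$$\sum_{k\ne0}|c_k|\le\pi\sum_{k\ge1}\frac{1+k^2\omega^2}{\sinh\pi k\omega}\le7(1+\omega^2)e^{-\pi\omega}.$$

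The last expression decreases in $\omega$. Evaluating at the endpoints gives the following bounds.

| Range of $b$ | $\omega$ at least | $c_0$ at least | Other terms at most |
|---|---|---|---|
| $[1+10^{-9},\,1.001]$ | $9.05$ | $7\cdot10^{-10}$ | $3\cdot10^{-10}$ |
| $[1.001,\,2]$ | $4.5$ | $7\cdot10^{-4}$ | $2\cdot10^{-4}$ |
| $[2,\,4]$ | $3$ | $1/4$ | $6\cdot10^{-3}$ |

In each range the constant term dominates, so $\Psi_b>0$.

If $b\le1+10^{-10}$, then $9.06<\omega<9.07$ and $c_0<8\cdot10^{-11}$, whereas $|c_1|\ge\pi\omega^2/(2\cosh\pi\omega)>10^{-10}$. A nonnegative function would have $|c_1|\le c_0$. This proves the lemma.

Write $z_v=EZ_v=NP(v)/A_\ell$. The variance of $Z_v$ is at most $z_v/A_\ell$, and $A_\ell\to\infty$. By Lemma 2 and Chebyshev's inequality, for each $d'<1/2$ there is an $x_0$ such that, at all sufficiently deep levels and for all $N$ and $P$,

$$z_v\ge x_0\quad\text{implies}\quad s_v\ge d'. \tag{7}$$

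**Lemma 5:** *Under the assumption of Theorem 2 there is a $d\in(0,1/2)$ such that $S_v\ge-d$ for all nodes of sufficiently deep level, uniformly in $N$ and $P$.*

For $b>4$ this follows from Lemma 3. For $b\le4$, consider the continuous function

$$G(x)=\sum_{j\ge0}2^j\sigma\big(x(2b)^{-j}\big)=\Psi_b(x)-\sum_{j\ge1}2^{-j}\sigma\big(x(2b)^j\big).$$

We have $G(0)=0$. By Lemma 4 and the bound $\sigma<1/2$, we have $G>-1/2$ everywhere and $G(x)\to\infty$ as $x\to\infty$. Choose $d<1/2$ with $\inf G>-d$, and take $x_0$ from (7) with $d'=d$.

We first show that $S_v\ge-d$ for deep nodes with $z_v\le x_0$. Otherwise there is a sequence of triples $(v,N,P)$, with levels tending to infinity, for which $z_v\le x_0$ and $S_v<-d$. Label the nodes $u\subseteq v$ by finite binary words. Along a subsequence, $z_v$ converges to some $x$ and every $\theta_u$ converges to some $\theta_u^*$. Then every $z_u$ has a limit $z_u^*$, with

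$$z_{u0}^*=\theta_u^*z_u^*/b,\qquad z_{u1}^*=(1-\theta_u^*)z_u^*/b ,$$

and $Z_u\to z_u^*$ in probability.

By Lemma 2, $\liminf s_u\ge\sigma(z_u^*)$ for each word $u$. If $z_u^*>0$ and $\theta_u^*\ne1/2$, the last term of that lemma gives $s_u\to\infty$, because $K_u\to\infty$ in probability.

The distant generations are uniformly negligible from below. Indeed, Lemma 2 gives $s_u\ge-z_u/10$ once $A_\ell\ge100$. For a fixed $b_1\in(1,b)$ and deep $v$, the $z_u$ in the $j$th generation below $v$ sum to at most $x_0b_1^{-j}$.

There are now two cases. If some word has $z_u^*>0$ and $\theta_u^*\ne1/2$, then $S_v\to\infty$. If none does, then $z_u^*=x(2b)^{-j}$ throughout generation $j$, and $\liminf S_v\ge G(x)>-d$. Both cases contradict $S_v<-d$.

Now take any deep node $v$. Starting at $v$, split each node for which $z_u>x_0$, and stop at the others. Only a finite number $m$ of nodes are split, since $z_u\le N/A_\ell$ at level $\ell$. Each contributes at least $d$ by (7). Each of the $m+1$ remaining subtrees contributes at least $-d$. Thus $S_v\ge-d$, which proves the lemma.

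To finish, fix $d'\in(d,1/2)$. Choose $x_0$ and a level $\ell_0$ from which both (7) and Lemma 5 apply. For fixed $a$, the sequence $w_a(k)-k$ is bounded. So the nodes of level less than $\ell_0$ contribute at least $-C$ to $S$, with $C$ independent of $N$ and $P$.

For any $P$ there are nested nodes $v_\ell$ of level $\ell$ with $P(v_\ell)\ge2^{1-\ell}$. Given $L$, the $L$ nodes $v_{\ell_0},\ldots,v_{\ell_0+L-1}$ all have $z_v\ge x_0$ once $N$ exceeds a bound which does not depend on $P$. Removing these nodes and those of level less than $\ell_0$ leaves $2^{\ell_0-1}+L$ subtrees. Therefore

$$S\ge-C-2^{\ell_0-1}d+L(d'-d).$$

Since $L$ is arbitrary, Lemma 1 gives the theorem. ∎

**Proof of Proposition 1.** By the chain rule, $r_n=\sum_vP(v)\,E\,\kappa(\theta_v,\hat\theta_v)$. Here $\kappa$ is the binary informational divergence, $\hat\theta_v=(J+a)/(K+2a)$, $K=n_v$ and $J=n_{v0}$. The assumptions keep $\theta_v$ away from 0 and 1, and keep $a_\ell(\theta_v-1/2)^2$ bounded.

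Suppose $a\ge1$. The integral formula for negative moments [17] and the inequality $t^\theta\le1-\theta+\theta t$ give

$$E\Big[\frac1{J+a}\,\Big|\,K\Big]=\int_0^1t^{a-1}(1-\theta+\theta t)^K\,dt\le\frac1{(K+1)\theta+a-1}.$$

Put $u=((K+1)\theta+a-1)/(K+2a-1)$. This lies between $\theta$ and $1/2$, and $\theta-u=(2a-2)(\theta-\frac12)/(K+2a-1)$. Bounding $\kappa$ by the chi-square divergence, we get

$$E[\kappa\mid K]\le\frac1{K+2a-1}+\frac{2(\theta-u)^2}{u(1-u)}\le\frac C{K+a}.$$

Since $E[1/(n_v+1)]\le1/(nP(v))$, level $\ell$ contributes at most $C\min(2^\ell/n,\,1/a_\ell)$. These terms sum to the stated order.

Each of the finitely many nodes with $a<1$ contributes $O(1/n)$. Indeed, $\kappa\le C(\theta-\hat\theta)^2$ outside an event of exponentially small probability, on which $\kappa=O(\log n)$. ∎

**Proof of Theorem 3.** At $P=\lambda$ we have $r_n=\sum_\ell\rho_\ell$, where

$$\rho_\ell=-\tfrac12E\log(1-\xi^2),\qquad\xi=\frac{2J-K}{K+2a},\qquad a=a_\ell .$$

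Here $K$ is binomial $(n,2^{1-\ell})$, and given $K$, the count $J$ is binomial $(K,1/2)$. We use the bounds

$$\xi^2\le-\log(1-\xi^2)\le\xi^2+\frac{\xi^4}{1-\xi^2},\qquad1-\xi^2\ge\frac{2a}{K+2a},$$

together with $E[(2J-K)^2\mid K]=K$ and $E[(2J-K)^4\mid K]\le3K^2$. With $h(t)=t/(1+t)^2$, they give

$$E\,h\Big(\frac K{2a}\Big)\le4a\rho_\ell\le\Big(1+\frac3{2a}\Big)E\,h\Big(\frac K{2a}\Big).$$

The variable $K/(2a)$ has mean $t_\ell=n/(2^\ell a_\ell)$ and variance at most $t_\ell/(2a)$. Also $E\,h(K/2a)\le\min(t_\ell,C/t_\ell)$, because $E[1/(K+1)]\le1/EK$ and $\inf a_\ell>0$.

Fix $u>0$ and take $n=n_m(u)=\lfloor u2^ma_m\rfloor$. As $m\to\infty$,

$$4a_m\rho_{m+j}\to b^{-j}h\big(u(2b)^{-j}\big)\quad\text{for each }j .$$

For large $m$ these terms are at most $C2^j$ when $j\le0$, and at most $C(a_m/a_{m+j})^22^{-j}\le C(1.21/2)^j$ when $j>0$. By dominated convergence,

$$4a_m\,r_{n_m(u)}\to\Phi(u)=\sum_jb^{-j}h\big(u(2b)^{-j}\big).$$

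Since $h'(t)=-2\sigma(t)/t^2$, we have $\Phi'(u)=-2\Psi_b(u)/u^2$. By Lemma 4 there are $u<u'$ with $\Phi(u)<\Phi(u')$. Hence $r_{n_m(u)}<r_{n_m(u')}$ for all large $m$. ∎

**Proof of Theorem 4.** We build a density with two scales of oscillation. At time $n$ the estimator sees neither. At time $n'$ it has learned the coarser one, and this makes it worse.

Let $\psi(w)=\varphi(w)-w\varphi'(w)$, defined outside a countable set. Consider random variables $W$ of mean one that take two values $u<1<v$ in the domain of $\psi$.

Suppose $E\psi(W)$ had the same value $c$ for all such $W$. Then $(\psi(u)-c)/(u-1)=(\psi(v)-c)/(v-1)$ for all such $u$ and $v$, so $\psi$ is affine almost everywhere. Integrating $(\varphi(w)/w)'=-\psi(w)/w^2$ shows that $\varphi$ is a multiple of $w\log w$ plus an affine function. Since $\varphi\ge0=\varphi(1)$, this is the excluded case.

So there are $W_1,W_2$ with $E\psi(W_1)\ne E\psi(W_2)$. Put $y_1=1+t$, $y_2=1-t$, and

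$$D_1=\tfrac12\sum_iE\varphi(y_iW_i),\qquad D_2=\tfrac12\sum_iy_i\,E\varphi(W_i).$$

At $t=0$ the difference $D_2-D_1$ vanishes and has derivative $\frac12[E\psi(W_1)-E\psi(W_2)]\ne0$. Fix a small $t$ for which $D_2-D_1=3\delta>0$.

Write $H(p,q)=q\varphi(p/q)$. For all $c,\varepsilon>0$ there is a $C$ such that

$$|H(cp,q)-H(cp,p)|\le\varepsilon p+C\,H(p,q),\qquad p>0,\ q\ge0. \tag{8}$$

To see this, take $p=1$ by homogeneity. For $q$ near 1, use continuity. Elsewhere, convexity bounds $H(1,q)$ below by a positive multiple of $1+q$, and (3) applies.

Cut $[0,1)$ into $2m$ equal intervals, alternately of type 1 and type 2. Let $i(x)$ be the type at $x$, and put $g_m(x)=y_{i(x)}$. On each interval of type $i$, multiply $g_m$ by a step function with $k$ equal periods whose values are distributed as $W_i$. The result is a positive step density $p_{m,k}$. With $W_1,W_2$ independent of the estimator, define

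$$U_n(m)=E_{g_m}\!\int H\big(g_m(x)W_{i(x)},\hat q_n(x)\big)dx,\qquad U_n=\tfrac12\sum_iE_\lambda\!\int H\big(y_iW_i,\hat q_n(x)\big)dx .$$

The subscript on $E$ gives the law of the sample. If $R_n(1)<\infty$, as is true for all large $n$, then

$$\lim_{k\to\infty}R_n(p_{m,k})=U_n(m),\qquad\lim_{m\to\infty}U_n(m)=U_n . \tag{9}$$

Indeed, each quantity on the left is a finite sum of integrals over $(x,x_1,\ldots,x_n)$. Each integrand is a fixed function, integrable by (8), times a product of bounded oscillating step functions, one for each coordinate. In the limit these step functions may be replaced by their local means. This is immediate when the fixed function is the indicator of a box, and follows in general by approximation in $L^1$.

By (8) and consistency at the uniform density, $U_n\to D_1$. By (8) and consistency at $g_m$, we have $U_n(m)\to D_2$ as $n\to\infty$ for each fixed $m$.

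Choose a large $n\ge n_0$ with $U_n<D_1+\delta$. By (9), choose $m$ with $U_n(m)<D_1+\delta$. Next choose $n'>n$ with $U_{n'}(m)>D_2-\delta$. By (9) again, for large $k$,

$$R_n(p_{m,k})<D_1+\delta,\qquad R_{n'}(p_{m,k})>D_2-\delta .$$

Since $D_2-D_1=3\delta$, the risk has risen by more than $\delta$. ∎
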